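# Epistemic Graph Neural Networks Are Exact Unless Reasoning Is NP-Hard: A Dichotomy for Connected Patchwork Calculi

Claude

*Autonomous unpublished manuscript*

## Abstract

Epistemic Graph Neural Networks (EpiGNNs) reason about spatial and temporal relations using one vector per entity. They simulate directional algebraic closure, which was introduced as a cheap approximation of algebraic closure. One would therefore expect more expensive models to reason correctly about more calculi. We show that this expectation is false for *connected patchwork calculi*, a class that is defined by two conditions on the composition table and includes RCC-8. For every such calculus, exactly one of two cases applies. Either an EpiGNN computes the exact set of possible relations on every consistent graph, or this task is NP-hard and cannot be solved at any level of the Weisfeiler–Leman hierarchy. In particular, whenever algebraic closure, an edge transformer or a higher-order GNN can be exact, an EpiGNN can be exact too. The boundary is topological. Each calculus has a loop group, which we prove to be isomorphic to $\mathbb Z^d$, and the first case holds precisely when $d=0$. This can be tested in time polynomial in the size of the table, and it always holds when all relations are symmetric.

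## 1 Introduction

Models for systematic relational reasoning differ widely in cost. Edge transformers (Bergen et al., 2021) maintain a vector for each pair of entities, and higher-order GNNs (Morris et al., 2019) maintain one for each $k$-tuple. The EpiGNN of Khalid & Schockaert (2025) only maintains a vector for each entity, describing how that entity may be related to a designated head entity. It composes relations along paths and intersects the results. Its authors presented the underlying algorithm as an approximation that is accepted for the sake of scalability.

This leaves a basic question open: *for which calculi does the cheap model fail while some more expensive model succeeds?* It is known that intersecting paths is enough when composition distributes over intersection (Li et al., 2015; Long & Li, 2015). This says nothing about what stronger methods can achieve when distributivity fails. Such a calculus might be handled by full algebraic closure, by a higher-order model, or by an unrelated polynomial-time algorithm.

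In this paper, we show that these intermediate cases do not occur in a broad class of calculi. The reason is geometric. A composition table determines a space of entities, in which two entities are close if they can be given the same relation to a third one, whichever non-identity relation we choose. If this space has no holes, the evidence from different paths can always be reconciled, and the EpiGNN is exact. If it has a hole, winding around that hole can be used to encode Boolean formulas. Our contributions are as follows:

- We prove that for every connected patchwork calculus, either an EpiGNN is exact or exact reasoning is NP-hard. The same boundary separates polynomial-time from NP-complete consistency checking.
- We show, without complexity assumptions, that in the second case no model bounded by the Weisfeiler–Leman hierarchy is exact.
- We give a polynomial-time test for the boundary, and we show that every symmetric calculus in the class lies on its tractable side.

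## 2 Exact reasoning in qualitative calculi

### 2.1 Reasoning about possible relations

A *calculus* consists of a finite set $\mathcal R$ of at least two relations, an identity $\mathsf{eq}\in\mathcal R$, an involution $r\mapsto\hat r$ giving inverses, and a composition table $r\circ s\subseteq\mathcal R$. We require $\mathsf{eq}\circ r=r\circ\mathsf{eq}=\{r\}$ and
$$t\in r\circ s\iff r\in t\circ\hat s\iff s\in\hat r\circ t .$$
Composition is extended to sets by taking unions. Each entry of the table stands for a disjunctive rule $\bigvee_{t\in r\circ s}t(X,Z)\leftarrow r(X,Y)\wedge s(Y,Z)$.

A *scenario* assigns a relation $\langle x,y\rangle$ to each ordered pair of its entities, such that $\langle x,x\rangle=\mathsf{eq}$, $\langle y,x\rangle$ is the inverse of $\langle x,y\rangle$, and $\langle x,z\rangle\in\langle x,y\rangle\circ\langle y,z\rangle$.

A problem instance is a finite set $\mathcal F$ of facts $r(e,f)$ over entities $\mathcal E$. We always include $\hat r(f,e)$ together with $r(e,f)$. The set $\mathcal F$ is *consistent* if some scenario satisfies it. We write $\mathrm{Poss}_{\mathcal F}(h,t)$ for the set of values that $\langle h,t\rangle$ takes in such scenarios. A method is *exact* if it computes $\mathrm{Poss}_{\mathcal F}(h,t)$ for every consistent $\mathcal F$ and all $h,t\in\mathcal E$. Note that $r(h,t)$ is then entailed iff this set equals $\{r\}$.

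**Directional algebraic closure.** Given a head entity $h$, start from $X_h=\{\mathsf{eq}\}$ and $X_e=\mathcal R$ for $e\neq h$. Then apply the following updates until nothing changes:
$$X_e\leftarrow X_e\cap(X_f\circ r)\qquad\text{for } r(f,e)\in\mathcal F. \tag{1}$$
These updates never remove a possible relation. Each set shrinks at most $|\mathcal R|$ times, so for a fixed calculus a worklist implementation takes linear time.

An EpiGNN simulates (1) using the parameters given by Khalid & Schockaert (2025). Embeddings are distributions over $\mathcal R$, with $h$ initially concentrated on $\mathsf{eq}$ and all other entities uniform. Relation vectors are one-hot. Messages are $\sum_{i,j}f_ir_j\mathbf a_{ij}$, where $\mathbf a_{ij}$ is uniform on the composition of the $i$th and $j$th relation. Min-pooling and product pooling both intersect supports. On a consistent instance, the support of the embedding of $e$ therefore equals the final $X_e$ after at most $|\mathcal R||\mathcal E|$ layers.

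**Stronger models.** We call a method *WL-bounded* if, for some $k$, it gives the same answer on any two instances that the $k$-dimensional Weisfeiler–Leman test ($k$-WL) cannot distinguish when $h$ and $t$ are marked. This covers directional and full algebraic closure. It also covers $k$-GNNs (Morris et al., 2019) and edge transformers (Müller et al., 2024) of any width, depth and precision.

### 2.2 Connected patchwork calculi

A calculus has the *patchwork property* if any two finite scenarios that agree on their common entities can be extended to a scenario on the union (cf. Lutz & Miličić, 2007). Our second condition concerns the set
$$\rho=\bigcap_{a\neq\mathsf{eq}}\hat a\circ a .$$
This set contains $\mathsf{eq}$ and is closed under inverses. We think of its members as small displacements. The calculus is *connected* if $\rho\circ\dots\circ\rho=\mathcal R$ for some number of factors.

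Connectedness follows from two familiar conditions. The first is strong amalgamation, i.e. scenarios can be patched without identifying entities. It lets us duplicate an entity that has a neighbour for every relation, so $\rho\neq\{\mathsf{eq}\}$. The second is primitivity, i.e. no union of relations is an equivalence relation other than $\{\mathsf{eq}\}$ and $\mathcal R$. The equivalence relation generated by $\rho$ must then be $\mathcal R$.

**Example 1.** RCC-8 has the patchwork property (Lutz & Miličić, 2007; Bodirsky & Wölfl, 2011). Its table gives $\rho=\{\mathsf{eq},\mathsf{po},\mathsf{tpp},\mathsf{tppi}\}$. Since $\mathsf{po}\circ\mathsf{po}=\mathcal R$, it is connected.

**Example 2.** In the *compass calculus*, entities are directions with a rational angle in radians. For $j\in\{0,1,2,3\}$, the relation $q_j(x,y)$ holds if the anticlockwise turn from $x$ to $y$ lies strictly between $j$ and $j+1$ right angles. The set $q_j\circ q_k$ consists of $q_{j+k}$ and $q_{j+k+1}$, with indices modulo 4, together with $\mathsf{eq}$ if $j+k=3$.

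Finitely many pairwise intersecting open quarter circles have a common point. Scenarios can thus be placed on the circle one entity at a time, which gives the patchwork property. The calculus is connected, as $\rho=\{\mathsf{eq},q_0,q_3\}$.

## 3 A dichotomy for exact reasoning

From now on, we fix a connected patchwork calculus. Our main result is the following.

**Proposition 1 (dichotomy).** *Exactly one of the following holds.*

**(A)** *Directional algebraic closure is exact, and so is an $|\mathcal R|$-dimensional EpiGNN with either pooling operator. Consistency can be decided in polynomial time.*

**(B)** *No WL-bounded method is exact. Computing $\mathrm{Poss}_{\mathcal F}(h,t)$ for consistent $\mathcal F$ is NP-hard under Turing reductions, and deciding consistency is NP-complete.*

Hence, if any WL-bounded method is exact, then so is an EpiGNN. Unless $\mathrm P=\mathrm{NP}$, the same is true with any polynomial-time algorithm in place of a WL-bounded method.

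The two cases exclude each other because directional closure is WL-bounded. The rest of Proposition 1 follows from Propositions 2–4 below, which are proved in the appendices.

**The universal model.** By Fraïssé's theorem, the patchwork property yields a countable scenario $M$ that contains all finite scenarios and is homogeneous (see Appendix A). We call its entities *points*. A *sphere* is a set of the form
$$S(z,a)=\{x\in M\mid\langle z,x\rangle=a\}.$$
Since scenarios are only constrained through triangles, finitely many spheres that intersect pairwise have a common point. Exactness of (1) will follow if the same is true when single relations $a$ are replaced by arbitrarily long relational paths. This is a local-to-global problem.

**The loop group.** Points $x,y$ are *close*, written $x\sim y$, if $\langle x,y\rangle\in\rho$. A *chain* is a sequence $x_0\sim\dots\sim x_\ell$. By connectedness, any two points are joined by a chain. Fix a point $o$, and consider chains from $o$ to $o$ up to the following moves and their inverses:

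- repeating a point;
- inserting $y$ between consecutive points $x,z$ when $x,y,z$ are pairwise close.

The resulting classes form a group $\Pi$ under concatenation.

**Proposition 2.** *There is an integer $d\geq0$ such that $\Pi\cong\mathbb Z^d$.*

We think of $d$ as the number of independent holes of the calculus.

**Calculi without holes.** If $d=0$, spheres behave like convex sets, and convexity is preserved when we follow a relation. This gives the required intersection property for all paths.

**Proposition 3.** *If $d=0$, then (A) holds. Moreover, $\mathcal F$ is consistent iff the composition along every closed walk in $\mathcal F$ contains $\mathsf{eq}$.*

**Calculi with holes.** Consider a function that combines several solutions of an instance into a new solution. We send one argument around a hole and observe whether the output goes around a hole as well. There are only finitely many classes of short loops, so only boundedly many arguments can have this effect. For a suitable loop, exactly one argument does. Every such function thus singles out one argument, which allows us to encode truth values.

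**Proposition 4.** *If $d>0$, then (B) holds.*

## 4 Recognising the two cases

Although $M$ is infinite, the applicable case can be read off from the table. A *winding* assigns a rational number $\omega(b,c,b')$ to each triple with $c\in\rho$ and $b'\in b\circ c$, subject to two conditions. First, $\omega(b,c,b)=0$. Second, writing $\omega_{xy}=\omega(\langle o,x\rangle,\langle x,y\rangle,\langle o,y\rangle)$, we require
$$\omega_{xy}+\omega_{yz}=\omega_{xz}$$
in every scenario on $o,x,y,z$ in which $x,y,z$ are pairwise close. A winding is *trivial* if $\omega(b,c,b')=\theta(b')-\theta(b)$ for some $\theta:\mathcal R\to\mathbb Q$.

**Proposition 5.**

1. *We have $d=0$ iff every winding is trivial. This can be decided in time polynomial in $|\mathcal R|$.*
2. *If $\hat g\circ g=\mathcal R$ for some relation $g$, then $d=0$.*
3. *If $\hat r=r$ for every relation $r$, then $d=0$.*

Table 1 lists some applications. For the compass calculus, three pairwise close directions cannot surround the circle. The number of times a closed chain goes around the circle is thus unaffected by our moves, and $d>0$. This calculus has only five relations, but no WL-bounded model is exact for it.

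*Table 1: The dichotomy for four connected patchwork calculi.*

| Calculus | $\rho$ | Reason | Case |
|---|---|---|---|
| RCC-8 | $\{\mathsf{eq},\mathsf{po},\mathsf{tpp},\mathsf{tppi}\}$ | $\mathsf{dc}\circ\mathsf{dc}=\mathcal R$ | (A) |
| Point algebra | $\mathcal R$ | ${>}\circ{<}=\mathcal R$ | (A) |
| Distances $0,\dots,m$ with the triangle inequality ($m\ge2$) | $\{0,1,2\}$ | Symmetric | (A) |
| Compass | $\{\mathsf{eq},q_0,q_3\}$ | Loop around the circle | (B) |

## 5 Related work

**Systematic reasoning.** Khalid & Schockaert (2025) proved that EpiGNNs simulate directional closure and that this algorithm is sound. Our version differs only in adding inverse facts and initialising $X_h$ to $\{\mathsf{eq}\}$. Das et al. (2025) observed that EpiGNNs struggle on rule bases that require reasoning away from connecting paths. Their setting allows several relations per pair and ambiguous facts, so it lies outside the class studied here.

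**Qualitative calculi.** Li et al. (2015) and Long & Li (2015) studied subalgebras in which composition distributes over non-empty intersections. Long & Li showed that this is equivalent to a Helly property and that it makes algebraic closure exact, provided that closed atomic networks are consistent. The last step of Appendix D, from a Helly property to exactness, is of this kind, and the conclusion for RCC-8 itself essentially follows from their work. What is new is that the Helly property is forced in every calculus of our class that is not hard.

Patchwork calculi correspond to relation algebras with a normal representation (Bodirsky, 2018). Bodirsky & Knäuer (2022) proved a complexity dichotomy for disjunctive facts when all relations are symmetric and one is flexible. We consider non-disjunctive facts, and need neither assumption. For symmetric calculi with primitivity and strong amalgamation, Konečný (2019) conjectures a description by semigroup-valued metrics, in which the obstructions to consistency are cycles. Propositions 3 and 5 establish this consequence, although they do not construct the semigroup.

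**Constraint satisfaction and topology.** For finite domains, the bounded width hierarchy collapses to a level that keeps track of pairs (Barto, 2016), and the problems solvable by anonymous message passing have been characterised (Butti & Dalmau, 2021). Our domains are infinite, and our collapse reaches a model with one vector per entity.

Appendix B is a bipartite variant of the local-to-global theorem for Helly graphs (Chalopin et al., 2020; see also Miesch, 2017). Appendix C uses the classical argument for finding an invariant clique in such graphs (cf. Polat, 1993). Topological obstructions to tractability go back to work such as Larose & Zádori (2005). Bounding the number of arguments with non-zero winding is an idea from Krokhin et al. (2023) and Meyer & Opršal (2025), where the target structure is finite. Our final gadget reduction is standard (cf. Barto et al., 2018). Lemma 5 is what makes these tools applicable to an infinite model that is only known through its composition table.

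## 6 Conclusions

We have shown that, for connected patchwork calculi, the EpiGNN gives up no exactness that another WL-bounded model could attain. Unless $\mathrm P=\mathrm{NP}$, the same holds with respect to all polynomial-time algorithms. The only obstacle to exact reasoning is a hole in the space of entities, and a single hole makes the problem NP-hard.

**Limitations.** Our proof needs both assumptions on the calculus. In particular, Allen's interval algebra is not connected. It is distributive (Long & Li, 2015) and thus not a counterexample, but we do not know whether the dichotomy holds for all patchwork calculi. The lower bounds concern the full set of possible relations, and do not cover instances that are promised to have a unique answer. Finally, our results concern expressivity, and do not show that training finds the required parameters.

## A The universal model

After identifying entities that are related by $\mathsf{eq}$, the finite scenarios form an amalgamation class. Fraïssé's theorem (Hodges, 1993, Section 7.1) gives a countable scenario $M$, in which $\mathsf{eq}$ is equality, with two properties:

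- *Universality.* Any relation-preserving map from a finite part of a finite or countable scenario into $M$ extends to the whole scenario.
- *Homogeneity.* Any relation-preserving map between finite subsets of $M$ extends to an automorphism.

Thus $\mathcal F$ is consistent iff it has a solution in $M$, and the table describes the actual composition of relations in $M$. In particular,
$$x\sim y,\ a\neq\mathsf{eq}\quad\Longrightarrow\quad S(x,a)\cap S(y,a)\neq\emptyset. \tag{2}$$
A family of sets is *Helly* if every finite, pairwise intersecting subfamily has a common element.

**Lemma 1.** *The spheres form a Helly family.*

*Proof.* Let the spheres $S(z_i,a_i)$ intersect pairwise. Add a new entity $x$ to the points $z_i$, with $\langle z_i,x\rangle=a_i$. Every triangle through $x$ already occurs in $M$, so this is a scenario. By universality, $x$ can be placed in $M$. ∎

**Lemma 2.** *Let $y\sim x\sim y'$, with $y,y'\in S(z,a)\cap S(z',b)$. Then this intersection contains a point close to both $y$ and $y'$. The two spheres may coincide.*

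*Proof.* We may assume $y\neq y'$, so $a,b\neq\mathsf{eq}$. Let $W=\{y,x,y'\}$. The spheres $S(w,\hat a)$ for $w\in W$ intersect pairwise, by (2) and because those of $y$ and $y'$ contain $z$. Let $p$ be a common point.

Likewise, the spheres $S(w,\hat b)$ intersect pairwise. Each of them also meets $S(p,\langle z,z'\rangle)$, namely in the image of $z'$ under an automorphism sending $(z,y)$ to $(p,w)$. Let $p'$ lie in all four spheres.

The tuples $(p,p',y,y')$ and $(z,z',y,y')$ carry the same relations, so an automorphism maps the first to the second. The image of $x$ is the required point. ∎

**The incidence graph.** A *patch* is a non-empty finite intersection of spheres whose points are pairwise close. Every finite non-empty set $U$ of pairwise close points lies in a patch. Indeed, for each $a\neq\mathsf{eq}$, Lemma 1 and (2) give a point $z_a$ with $U\subseteq S(z_a,a)$. The intersection of these spheres is a patch by the definition of $\rho$.

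Let $B$ be the bipartite incidence graph of points and patches, which is connected. We write $N(v)$ for the neighbourhood of a vertex, $N(X)$ for the union of the neighbourhoods of a set, and $N^n$ for the $n$-fold iterate.

We define *cells* on each side of $B$. On the side of the points, they are the non-empty finite intersections of spheres. On the side of the patches, they are the singletons and the non-empty finite intersections of sets $N(x)$. On both sides, the cells include all singletons and neighbourhoods, are closed under non-empty finite intersections, and form a Helly family. For points, the last claim is Lemma 1. For patches, it holds because pairwise close points lie in a common patch.

**The cover.** A *flip* replaces one interior vertex of a walk in $B$ so that the result is again a walk. Two walks are *homotopic* if they are related by flips and by inserting or deleting backtracks, i.e. by exchanging $\dots p\dots$ and $\dots p\,x\,p\dots$

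Let $\tilde B$ be the graph of homotopy classes of walks starting at $o$, where a class is adjacent to its one-step extensions. Mapping a class to its endpoint is bijective on each neighbourhood, and 4-cycles lift to 4-cycles. We write $\tilde M$ for the vertices over points, and $\tilde o$ for the class of the trivial walk.

Two elements of $\tilde M$ are *close* if they have a common neighbour. If $x\sim y$, each lift $\tilde x$ of $x$ is close to exactly one lift of $y$. Moreover, *triangles lift*: if $x,y,z$ are pairwise close, then the lifts of $y$ and $z$ that are close to $\tilde x$ are close to each other, as we can lift a common patch.

Deleting the patches from a closed walk at $o$ gives a chain, and the choice of patches is irrelevant up to flips. Backtracks correspond to the two moves defining $\Pi$, and flipping a point amounts to an insertion followed by a deletion. Hence $\Pi$ is the group of homotopy classes of closed walks at $o$. It acts on $\tilde B$ by prefixing, and this action is free and transitive on the lifts of each vertex.

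## B From local to global intersections

**Lemma 3.** *Let $z,v$ be vertices of $\tilde B$, let $n\geq1$, and let $U\subseteq N(v)\cap N^n(z)$ be finite and non-empty. Then $U\subseteq N(w)$ for some $w\in N^{n-1}(z)$.*

*Proof.* We first work with walks in $B$ that start at the projection of $z$. Write $\alpha\approx\beta$ if two walks are related by flips alone.

*Claim.* If $\alpha_1,\dots,\alpha_m$ have length $n\ge1$, end in $u_1,\dots,u_m$, and satisfy $\alpha_1v\approx\dots\approx\alpha_mv$, then there is a walk $\eta$ with $\alpha_i\approx\eta u_i$ for all $i$.

We use induction on $n$. For $n=1$, take the trivial walk. Let $n\geq2$. By adding intermediate walks to the list, we may assume that consecutive walks $\alpha_iv$ differ by one flip. We now go through the list, starting with the prefix of $\alpha_1$ as $\eta$.

Suppose $\alpha_i\approx\eta u_i$ for all $i<j$. If $u_j=u_{j-1}$, then $\alpha_j\approx\alpha_{j-1}$ and $\eta$ still works. Otherwise $\alpha_{j-1}=\eta'u_{j-1}$ and $\alpha_j=\eta'u_j$ for some $\eta'$. Since $\eta u_{j-1}\approx\eta'u_{j-1}$, the induction hypothesis gives a walk $\zeta$, ending in some $y$, with $\eta\approx\zeta w$ and $\eta'\approx\zeta w'$. The cells $N(y),N(u_1),\dots,N(u_j)$ intersect pairwise, in $w$, $w'$ or $v$. If $w''$ is a common element, then $\zeta w''$ works for all $i\leq j$. This proves the claim.

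In particular, we can cancel: if $\alpha$ and $\beta$ end in the same vertex and $\alpha v\approx\beta v$, then $\alpha\approx\beta$.

Next, a backtrack can be moved forward by flips, since $p\,x\,p\,q\approx p\,q\,p\,q\approx p\,q\,x'\,q$ for any neighbour $x'$ of $q$. Inserting a backtrack anywhere is thus flip-equivalent to appending a fixed backtrack at the end. Two homotopic walks of equal length therefore become flip-equivalent after appending equally many backtracks. By cancellation, they are already flip-equivalent.

Now take walks of length $n$ in $\tilde B$ from $z$ to the elements of $U$, and extend them to $v$. Their projections are homotopic, and hence flip-equivalent. Apply the claim, and let $w$ be the endpoint of the lift of $\eta$ that starts at $z$. ∎

For a cell $C$ and a vertex $v$ of $\tilde B$, let $C|_v$ be the set of neighbours of $v$ that project into $C$. A subset $X$ of one side of $\tilde B$ is *locally convex* if for every $v$ and every finite non-empty $U\subseteq X\cap N(v)$, there is a cell $C$ with $U\subseteq C|_v\subseteq X$.

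Finite intersections of locally convex sets are locally convex. So are singletons, and so are neighbourhoods because 4-cycles lift. By Lemma 3, every set $N^n(z)$ is locally convex. We also have the following property.

**(L)** If finitely many locally convex sets intersect pairwise within $N(v)$, they have a common element in $N(v)$.

To see this, choose a witness for each pair, and enclose the witnesses of each set in a corresponding $C|_v$. These cells and the projection of $N(v)$ intersect pairwise, and a common element lifts to $N(v)$.

We call $X$ *connected* if any two of its elements are joined by a walk in which every second vertex lies in $X$. For points, this means that they are joined by a chain within $X$. We call $X$ *convex* if it is non-empty, connected and locally convex.

**Lemma 4.** *On each side of $\tilde B$, the convex sets form a Helly family that is closed under non-empty finite intersections. If $Z$ is convex, then so is $N(Z)$.*

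*Proof.* We proceed in four steps. The *level* of a vertex is its distance from $z$.

*Step 1. If $X$ is convex, $z\in X$, and $v\in N(X)$ has level $n$, then $X\cap N(v)\cap N^{n-1}(z)\neq\emptyset$.*

Among the walks $z=x_0,u_1,x_1,\dots,x_m,u_{m+1}=v$ with all $x_i\in X$, choose one with the smallest sum of levels. It suffices to show that its levels increase. If they do not, consider the first vertex that is followed by a descent.

Suppose this vertex is $u_i$, so that $x_{i-1}$ and $x_i$ have the same level $k$. If $k=0$, we can delete $u_i,x_i$. Otherwise Lemma 3 lets us replace $u_i$ by a vertex of level $k-1$.

Suppose instead that it is $x_i$, so that $u_i$ and $u_{i+1}$ have the same level $k$, and $x_{i-1}$ has level $k-1$. By Lemma 3, $u_i$ and $u_{i+1}$ have a common neighbour $w\in N^{k-1}(z)$. The sets $X$, $N(u_{i+1})$ and $N^{k-1}(z)$ intersect pairwise within $N(u_i)$, as witnessed by $x_i$, $x_{i-1}$ and $w$. By (L), we can replace $x_i$ by an element of $X$ of level $k-1$.

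In each case the sum of levels decreases, a contradiction.

*Step 2. If $X,Y$ are convex, $z\in X\cap Y$, and $v\in N(X)\cap N(Y)$ has level $n$, then $X\cap Y\cap N(v)\cap N^{n-1}(z)\neq\emptyset$.*

We use induction on the odd number $n$. For $n=1$, take $z$. Otherwise Step 1 gives $x\in X$ and $y\in Y$ in $N(v)\cap N^{n-1}(z)$. By Lemma 3, they have a common neighbour $w$ of level $n-2$. By induction, $X\cap Y$ meets $N(w)$. Hence $X$, $Y$ and $N(v)$ intersect pairwise within $N(w)\subseteq N^{n-1}(z)$, and (L) applies.

It follows that, for intersecting convex sets,
$$N(X\cap Y)=N(X)\cap N(Y). \tag{3}$$
It also follows that $X\cap Y$ is connected, and hence convex. Indeed, from any $p\in X\cap Y$ other than $z$, we can step to a neighbour of lower level and then to an element of $X\cap Y$ of still lower level.

*Step 3. If $Z$ is convex, then so is $N(Z)$.*

The set $N(Z)$ is clearly connected. Let $u_1,\dots,u_m\in N(Z)\cap N(v)$. The sets $Y_j=N(u_1)\cap\dots\cap N(u_j)$ contain $v$ and are convex, and $Y_1$ meets $Z$. If $Y_{j-1}$ meets $Z$, then $u_j\in N(Y_{j-1}\cap Z)$ by (3), so $Y_j$ meets $Z$. For $w\in Y_m\cap Z$, the locally convex set $N(w)\subseteq N(Z)$ contains all $u_j$. Thus $N(Z)$ is locally convex.

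*Step 4. The Helly property.*

Since non-empty intersections are convex, it suffices to consider three pairwise intersecting convex sets $X,Y,Z$. Let $j$ be minimal such that $X\cap Y$ meets $N^{2j}(Z)$. Suppose $j\geq1$. The set $Z'=N^{2j-2}(Z)$ is convex and contains $Z$, and there is some $v\in N(X\cap Y)\cap N(Z')$. By (3), $v$ also lies in $N(X\cap Z')$ and $N(Y\cap Z')$. By (L), $X\cap Y$ meets $Z'$, contradicting minimality. Hence $j=0$. ∎

## C The loop group: Proof of Proposition 2

Let $H$ be the group of automorphisms of $M$ that fix $o$. It acts on $\tilde B$, fixing $\tilde o$.

**Lemma 5.** *Every $H$-orbit $O\subseteq\tilde M$ is connected and projects bijectively onto a sphere $S(o,b)$. Two elements of $O$ are close iff their projections are close.*

*Proof.* We use induction on the distance of $O$ from $\tilde o$. The case $O=\{\tilde o\}$ is trivial. Otherwise, take an element of $O$ and a close element that is nearer to $\tilde o$, with orbit $O'$. By homogeneity, $O$ and $O'$ project onto spheres $S=S(o,b)$ and $S'=S(o,b')$. Let $c\in\rho\setminus\{\mathsf{eq}\}$ be the relation from the projection of the nearer element to that of the other.

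Call $(y,x)\in S'\times S$ a *link* if $\langle y,x\rangle=c$. The links form a single $H$-orbit, so every point of $S'$ and every point of $S$ occurs in one. For $y\in S'$, let $\tilde y$ be its unique lift in $O'$. For a link, let $\lambda(y,x)$ be the lift of $x$ that is close to $\tilde y$. Then $O$ is the set of all $\lambda(y,x)$.

*Injectivity.* Let $(y,x)$ and $(y',x)$ be links. By Lemma 2, there is a point $m\in S'\cap S(x,\hat c)$ close to $y$ and $y'$. By induction, $\tilde m$ is close to $\tilde y$ and $\tilde y'$. The triangles $\{y,m,x\}$ and $\{m,y',x\}$ lift, so $\lambda(y,x)=\lambda(m,x)=\lambda(y',x)$.

*Closeness.* Let $x\sim x'$ in $S$. The spheres $S(x,\hat c)$, $S(x',\hat c)$ and $S'$ intersect pairwise, so they share a point $y$. The triangle $\{y,x,x'\}$ lifts, so $\lambda(y,x)$ and $\lambda(y,x')$ are close. The converse is immediate.

*Connectedness.* Let $x,x'\in S$, with links $(y_0,x)$ and $(y_k,x')$. By induction, there is a chain $y_0\sim\dots\sim y_k$ in $S'$. By (2) and Lemma 1, we can choose
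$$x_i\in S(y_{i-1},c)\cap S(y_i,c)\cap S\qquad(1\le i\le k).$$
Any two consecutive points of $x,x_1,\dots,x_k,x'$ are close to a common $y_i$. By Lemma 2, they are joined by a chain within $S$. Thus $S$ is connected, and so is $O$. ∎

Lemma 5 has the following consequences, which hold for any choice of base point.

**(C1)** The $H$-orbits are the connected components of the preimages of the spheres around $o$. They are convex, since a non-empty set $O\cap N(v)$ equals $S(o,b)|_v$.

**(C2)** The group $\Pi$ permutes these orbits. If $\gamma\in\Pi$ and some element of $\gamma O$ is close to an element of $O$, then $\gamma O=O$ by (C1). Injectivity of the projection then gives $\gamma=1$.

**(C3)** The group $H$ fixes every lift of $o$, so it acts trivially on $\Pi$. A closed chain at any point therefore has a well-defined *class* in $\Pi$, obtained by moving its base point to $o$ with any automorphism. By homogeneity, this class only depends on the relations between the points of the chain. In particular, closed chains of a given length have finitely many classes.

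We can now prove Proposition 2.

*$\Pi$ is finitely generated.* By connectedness of the calculus, there is a $\Delta$ such that every point is joined to $o$ by a chain of length at most $\Delta$. Every closed chain at $o$ is then equivalent to a product of closed chains of length at most $2\Delta+1$. These have finitely many classes by (C3).

*$\Pi$ is abelian.* Let $G$ be the group of all lifts to $\tilde B$ of automorphisms of $M$. It contains $\Pi$ as a normal subgroup. By (C3), an element $g$ of a stabiliser $G_{\tilde p}$ fixes all lifts of $p$. Hence $g\gamma g^{-1}\tilde p=\gamma\tilde p$ for $\gamma\in\Pi$, and $g$ commutes with $\gamma$.

Any two close elements of $\tilde M$ lie over a common sphere by (2), and thus in one orbit of some stabiliser by (C1). The subgroup generated by the stabilisers is therefore transitive on $\tilde M$. As it contains $G_{\tilde o}$, it equals $G$. Hence $\Pi$ is central in $G$.

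*$\Pi$ is torsion-free.* Write $T=N^2$, and let the distance between two $H$-orbits be the length of a shortest chain joining them. By Lemma 4, $T^j(O)$ is convex. It is the union of the orbits within distance $j$ of $O$. Chains of length $j$ from $o$ fall into finitely many $H$-orbits, so $T^j(\{\tilde o\})$ contains finitely many orbits.

Let $\gamma$ have finite order. For large $j$, the set $\bigcap_iT^j(\{\gamma^i\tilde o\})$ is convex, $\gamma$-invariant and a finite union of orbits. Let $Y$ be a minimal set with these three properties, and let $D$ be the largest distance between two of its orbits.

If $D\geq2$, then $Y$ and the sets $T^{D-1}(O)$, for orbits $O\subseteq Y$, intersect pairwise. By Lemma 4, their intersection has the same three properties. It omits the orbits that realise the distance $D$, contradicting minimality. Thus $D\leq1$, and (C2) gives $\gamma=1$.

A finitely generated torsion-free abelian group is isomorphic to $\mathbb Z^d$. ∎

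## D Exactness: Proof of Proposition 3

Suppose $d=0$. Then $\tilde B=B$, and all spheres are convex by (C1). For a relational path $w=r_1;\dots;r_k$, let $[w]=r_1\circ\dots\circ r_k$, with $[w]=\{\mathsf{eq}\}$ for the empty path. Let $S(z,w)=\{x\mid\langle z,x\rangle\in[w]\}$.

**Lemma 6.** *The sets $S(z,w)$ form a Helly family.*

*Proof.* By Lemma 4 and induction on the length of $w$, it suffices to show that $X'=\bigcup_{x\in X}S(x,a)$ is convex whenever $X\subseteq M$ is convex and $a\neq\mathsf{eq}$.

The set $X'$ is connected by (2), since $X$ and all spheres are connected. Let $U\subseteq X'$ be a finite non-empty subset of a patch. The spheres $S(u,\hat a)$ for $u\in U$ intersect pairwise by (2), and each meets $X$. By Lemma 4, they share a point $x\in X$. Then $U\subseteq S(x,a)\subseteq X'$, so $X'$ is locally convex. ∎

Let $D(e,f)$ be the intersection of the sets $[w]$ over all walks $w$ from $e$ to $f$ in $\mathcal F$, with $D(e,f)=\mathcal R$ if there are none. Suppose that $\mathsf{eq}\in D(e,e)$ for all $e$, which is certainly true if $\mathcal F$ is consistent. Call a partial map $\sigma$ from $\mathcal E$ to $M$ *admissible* if $\langle\sigma e,\sigma f\rangle\in D(e,f)$ throughout its domain.

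An admissible map can be extended to any further entity $g$. Consider the sets $S(\sigma e,w)$, where $e$ is in the domain and $w$ is a walk from $e$ to $g$. There are finitely many distinct such sets. Any two of them, $S(\sigma e,w)$ and $S(\sigma f,w')$, intersect, because $w$ followed by the reverse of $w'$ is a walk from $e$ to $f$. By Lemma 6, we can choose $\sigma g$ in all of them.

A total admissible map is a solution of $\mathcal F$. Starting from the empty map proves the claim about closed walks. Starting from two points related by any $r\in D(h,t)$ gives the first inclusion in
$$D(h,t)\subseteq\mathrm{Poss}_{\mathcal F}(h,t)\subseteq X_t\subseteq D(h,t).$$
The second inclusion is the soundness of (1). The third follows by applying (1) along each walk from $h$ to $t$. Directional closure is thus exact, and so is the EpiGNN of Section 2.1.

The third inclusion does not require consistency. Hence $\mathcal F$ is consistent iff, for every choice of $h$, the algorithm ends with $X_h\neq\emptyset$. This can be checked in polynomial time. ∎

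## E Hardness: Proof of Proposition 4

Suppose $d>0$. We write $\Pi$ additively in this appendix.

**Polymorphisms.** Let $A\subseteq M$ and let $I$ be a finite non-empty set. A map $f:A^I\to M$ is a *homomorphism* if $\langle f(x),f(y)\rangle=r$ whenever $\langle x_i,y_i\rangle=r$ for all $i\in I$. It is a *polymorphism* if $A=M$.

Polymorphisms preserve closeness. Indeed, suppose $x_i\sim y_i$ for all $i$, and let $a\neq\mathsf{eq}$. There are points $z_i$ with $x_i,y_i\in S(z_i,a)$, so $f(x),f(y)\in S(f(z),a)$.

With coordinatewise closeness, the loop group of $M^I$ is $\Pi^I$. This is because our moves can split a simultaneous step into steps in single coordinates, in any order. Using the classes from (C3), a polymorphism therefore induces a group homomorphism
$$\Pi^I\to\Pi,\qquad(\gamma_i)_{i\in I}\mapsto\sum_{i\in I}f_i(\gamma_i).$$
Here $f_i(\gamma)$ is the class obtained when argument $i$ traverses $\gamma$ and the other arguments stay at $o$. The map $x\mapsto f(x,\dots,x)$ preserves all relations, so (C3) gives
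$$\sum_{i\in I}f_i(\gamma)=\gamma. \tag{4}$$
If $\mu:I\to J$ and $g(x)=f\big((x_{\mu(i)})_{i\in I}\big)$, then
$$g_j=\sum_{i:\,\mu(i)=j}f_i. \tag{5}$$

**Lemma 7.** *There is a $\delta\in\Pi$ such that every polymorphism $g$ has exactly one argument $j$ with $g_j(\delta)\neq0$.*

*Proof.* Fix $\gamma\neq0$, represented by a chain of length $\ell$. Suppose that $s$ of the elements $f_i(\gamma)$ are non-zero. They have at least $s+1$ distinct subset sums, since no finite non-empty subset of $\mathbb Z^d$ is invariant under a non-zero translation. Each subset sum is the class of a closed chain of length $\ell$, obtained by moving the corresponding arguments simultaneously. By (C3), $s$ is thus bounded independently of $f$ and its arity.

Choose $f$ with $s$ maximal, and let $\delta$ be one of the non-zero $f_i(\gamma)$, which exists by (4). After composing with an automorphism, we may assume $f(o,\dots,o)=o$.

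Given $g$, substitute a copy of $f$, with fresh variables, into each of its arguments. The resulting polymorphism sends $\gamma$ to $g_j(f_i(\gamma))$ in argument $(j,i)$. By (4), each non-zero $f_i(\gamma)$ contributes at least one non-zero value. By maximality, it contributes exactly one. In particular, this holds for $\delta$. ∎

Write $\iota(g)$ for this unique argument. Let $L$ be the set of points on a closed chain at $o$ that represents $\delta$. Then $\iota(g)$ only depends on the restriction of $g$ to tuples from $L$. In the situation of (5), we have $\iota(g)=\mu(\iota(f))$.

**Lemma 8.** *There is a finite $A\supseteq L$ such that, for $|I|\leq16$, every homomorphism $A^I\to M$ agrees on $L^I$ with a polymorphism.*

*Proof.* Exhaust $M$ by finite sets $L=A_0\subseteq A_1\subseteq\dots$ The *pattern* of a homomorphism on $A_n^I$ records the relations between its values. There are finitely many patterns for each $n$.

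Suppose a pattern on $L^I$ extends to every $A_n^I$. By König's lemma, it extends to a scenario on $M^I$ that respects the homomorphism conditions. By universality, every map on $L^I$ with this pattern then extends to a polymorphism. Each of the finitely many remaining patterns fails to extend to some $A_n^I$. Take $A=A_n$ for an $n$ that excludes all of them, for all $|I|\le16$. ∎

**Encoding formulas.** Let $\varphi$ be a conjunction of individually satisfiable Boolean constraints, each on at most four variables. For a variable $v$, let $I_v=\{0,1\}$. For a constraint $\kappa$, let $I_\kappa$ be the set of its satisfying assignments.

The entities of $\mathcal F_\varphi$ are the pairs $(e,x)$, where $e$ is a variable or a constraint and $x\in A^{I_e}$. We include the following facts and their inverses:

- $r\big((e,x),(e,y)\big)$ whenever $\langle x_i,y_i\rangle=r$ for all $i\in I_e$;
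- $\mathsf{eq}\big((v,x),(\kappa,(x_{s(v)})_{s\in I_\kappa})\big)$ whenever $v$ occurs in $\kappa$ and $x\in A^{I_v}$.

This instance has size linear in that of $\varphi$. If $s$ satisfies $\varphi$, then $(v,x)\mapsto x_{s(v)}$ and $(\kappa,x)\mapsto x_{s|_\kappa}$ define a solution.

Conversely, a solution restricts to a homomorphism $g^e:A^{I_e}\to M$ for each $e$, and $\iota(g^e)\in I_e$ is well defined by Lemma 8. If $v$ occurs in $\kappa$, the facts of the second kind and (5) show that the assignment $\iota(g^\kappa)$ gives $v$ the value $\iota(g^v)$. Thus $v\mapsto\iota(g^v)$ satisfies $\varphi$.

Consistency is therefore NP-hard. It is in NP because we can guess a scenario.

**Consistent instances.** Let $\psi$ be a conjunction of constraints on three variables each. Introduce a new variable $u$, and form $\varphi$ by replacing each constraint $\kappa$ with $u\vee\kappa$. Then $\mathcal F_0=\mathcal F_\varphi$ is consistent.

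Enumerate $L$ as $y_1,\dots,y_q$, and put $h=(u,(o,o))$ and $t_j=(u,(o,y_j))$. Obtain $\mathcal F_j$ from $\mathcal F_{j-1}$ by adding $\mathsf{eq}(h,t_j)$ and its inverse. Together, the added facts force $g^u_1(\delta)=0$, and hence $\iota(g^u)=0$. They hold in the solution associated with any satisfying assignment in which $u=0$. Thus $\mathcal F_q$ is consistent iff $\psi$ is satisfiable.

We can decide this by asking, for $j=1,\dots,q$, whether $\mathsf{eq}\in\mathrm{Poss}_{\mathcal F_{j-1}}(h,t_j)$, stopping at the first negative answer. Every query concerns a consistent instance. This reduces 3-SAT to exact reasoning.

**WL-bounded methods.** We use two standard results.

- Two structures are indistinguishable by $k$-WL iff Duplicator wins the bijective $(k+1)$-pebble game on them (Cai et al., 1992; Hella, 1996).
- For every $k$, there are systems $\psi^+$ and $\psi^-$ of three-variable linear equations modulo 2, with $\psi^+$ solvable and $\psi^-$ unsolvable, whose incidence graphs are indistinguishable by $k$-WL. The graphs are labelled with right-hand sides and variable positions (Cai et al., 1992; Atserias et al., 2009).

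Construct $\mathcal F_j^{+}$ and $\mathcal F_j^{-}$ from these systems as above. The facts between $(e,x)$ and $(e',x')$ only depend on $x$, $x'$, the labels of $e$ and $e'$, and their equality or incidence. Duplicator can therefore reuse her bijections, fixing $u$ and leaving second components unchanged. For every $j$, the two instances are thus indistinguishable by $k$-WL, even with all entities $(u,x)$ marked.

All $\mathcal F_j^+$ are consistent. Let $j\geq1$ be minimal such that $\mathcal F_j^-$ is inconsistent. Then $\mathcal F_{j-1}^+$ and $\mathcal F_{j-1}^-$ are consistent and indistinguishable, but $\mathsf{eq}$ is possible for $(h,t_j)$ only in the former. As $k$ was arbitrary, no WL-bounded method is exact. ∎

## F Recognising the two cases: Proof of Proposition 5

**Windings.** Suppose $d=0$, and let $\omega$ be a winding. The sum of $\omega_{xy}$ along a chain in $M$ is unaffected by our moves, so it vanishes on closed chains. Hence $\omega_{xy}=\theta(y)-\theta(x)$ for some $\theta:M\to\mathbb Q$. Spheres are connected and $\omega(b,c,b)=0$, so $\theta$ is constant on each sphere around $o$. Thus $\omega$ is trivial.

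Suppose $d>0$. Choose a non-zero homomorphism $\chi:\Pi\to\mathbb Z$, and one $H$-orbit $O_b$ over each sphere $S(o,b)$. Define $\theta(\tilde x)=\chi(\gamma)$ for $\tilde x\in\gamma O_b$, which is well defined by (C2). For close lifts of $x$ and $y$, put $\omega_{xy}=\theta(\tilde y)-\theta(\tilde x)$.

This value does not depend on the choice of lifts. It is invariant under $H$, so it only depends on the relations between $o$, $x$ and $y$. It vanishes within spheres by (C1), and it is additive because triangles lift. Its sum along a loop of class $\gamma$ is $\chi(\gamma)$, so it is a non-trivial winding.

Windings are the solutions of $O(|\mathcal R|^6)$ linear equations in $O(|\mathcal R|^3)$ unknowns. The trivial ones form an explicitly spanned subspace, so it suffices to compare two dimensions.

**A relation with $\hat g\circ g=\mathcal R$.** In this case any two spheres $S(x,\hat g)$ intersect. By Lemma 1, every closed chain thus lies in some sphere $S(z,g)$. By Lemma 5, it lifts to a closed chain. Hence $\Pi$ is trivial.

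**Symmetric calculi.** First note that $M$ is infinite. Indeed, for $c\in\rho\setminus\{\mathsf{eq}\}$, Lemma 1 and (2) let us enlarge any finite set of pairwise close points by a point that is $c$-related to all of them.

Let $G$ be as in Appendix C, and write $[\tilde p,\tilde q]$ for the $G$-orbit of a pair. Since $\langle p,q\rangle=\langle q,p\rangle$, some automorphism swaps $p$ and $q$. Hence there is a $\tau\in\Pi$ with
$$[\tilde q,\tilde p]=[\tilde p,\tau\tilde q], \tag{6}$$
and $\tau$ is unique by the injectivity in Lemma 5.

We show that $\tau$ does not change when $\tilde q$ is replaced by a different close element $\tilde q'$ with $q'\neq p$. Let $c=\langle q,q'\rangle$ and $b=\langle p,q'\rangle$. The spheres $S(p,c)$ and $S(q,b)$ intersect, in the image of $q'$ under the swap. Both meet $S(q',b)$, because $c\in\rho\subseteq b\circ b$. Let $p'$ lie in all three spheres, and let $\tilde p'$ be its lift close to $\tilde p$. Applying (C1) at $q'$ and then at $p'$ gives
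$$[\tilde q',\tilde p]=[\tilde q',\tilde p']=[\tilde q,\tilde p'].$$
Some automorphism sends $(q,p,p')$ to $(p,q,q')$. Its lift that sends $\tilde q$ to $\tilde p$ sends $\tilde p$ to $\tau\tilde q$, and therefore $\tilde p'$ to $\tau\tilde q'$. Hence $[\tilde q',\tilde p]=[\tilde p,\tau\tilde q']$, as claimed.

Now let $\gamma\in\Pi$. Take a chain from some $\tilde q$ to $\gamma\tilde q$, and choose $p$ outside its projection. Following this chain turns (6) into
$$[\gamma\tilde q,\tilde p]=[\tilde p,\tau\gamma\tilde q].$$
On the other hand, let $g\in G$ witness (6). Since $\Pi$ is central, $\gamma^{-1}g$ sends $(\gamma\tilde q,\tilde p)$ to $(\tilde p,\tau\gamma^{-1}\tilde q)$. By uniqueness, $\gamma=\gamma^{-1}$. As $\Pi$ is torsion-free, $\gamma=1$, and thus $d=0$. ∎
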